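# Counterfactual Fairness by Linear Programming: Size, Accuracy and a Tight Trade-off for Two Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness usually cannot be computed from observational data. Wu, Zhang and Wu bound it by a maximum and a minimum over the mediators, and learn a $\tau$-fair classifier with a linear program. We ask how much accuracy a better linear program could recover. We allow any program whose constraints do not depend on the labels and guarantee $\tau$-fairness in every compatible Markovian model. Our example has two independent background attributes and a profile of two $k$-valued mediators. For large $k$ and $k^{-1/4000}\le\tau\le1/2$, almost every deterministic labeling is itself $\tau$-fair in every compatible model, so accuracy $1$ is possible. Averaged over labelings, the max/min program has accuracy $1/2+(1+o(1))\tau$, and no program with $k^{c\log k}$ inequalities improves the leading term, where $c>0$ is a constant. On this graph, the fraction of the optimal gain over random guessing that $R\ge k^{16}$ inequalities can guarantee is $\Theta(\min\{1,\tau(1+\sqrt{\log R}/\log k)\})$. In a second example, with one more edge, the max/min program remains optimal up to size $\exp(k^{\Omega(1)})$. The lower bounds use no complexity assumption.

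## 1 Introduction

Counterfactual fairness [Kusner *et al.*, 2017] compares the decision that people with a given profile receive with the decision they would have received in another demographic group. Causal models with the same graph and the same observational distribution can disagree on this comparison. [Wu *et al.*, 2019a] deal with the ambiguity by replacing the counterfactual values of the mediators with the most and least favorable ones. The resulting constraints fit into a small linear program, which is solved to maximize accuracy. We call it the *max/min program*.

Later work sharpened the bounds. [Wu *et al.*, 2019b] note that the tightness of the max/min bounds had not been analyzed, and optimize over response functions, of which there are exponentially many. [Zhou and Sun, 2026] characterize sharp bounds in Markovian models given a complete record. On the negative side, counterfactual bounds are NP-hard to compute [Zaffalon *et al.*, 2023], and exact fairness generically rules out descendants of the sensitive attribute [Fawkes and Evans, 2023]. These results do not tell us how much accuracy better linear constraints can recover, or how many constraints that takes.

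In this paper, we answer this question for a graph with two mediators. We consider all linear programs that guarantee fairness and use the labels only in the objective. In our example, perfect accuracy is compatible with guaranteed fairness, and the max/min program gains only about $\tau$ over random guessing. We prove that no program of polynomial size gains more, to first order (Theorem 1). We then construct larger programs that match the lower bound up to constant factors (Theorem 3 and Corollary 1). In particular, for $k^{-1/4000}\le\tau\le1/5$, guaranteeing half of the optimal gain takes $k^{\Theta(\tau^{-2}\log k)}$ inequalities. When the background attributes may be dependent and $\tau$ is fixed, improving on the max/min program can require a constant power of the size of exhaustive enumeration (Theorem 2).

The example uses a feature of the definition in [Wu *et al.*, 2019a]: the profile may omit attributes that the classifier reads. The two unknown mechanisms then act like the provers of a *free game*, a two-prover game with independent questions. [Aaronson *et al.*, 2014] and [Brandão and Harrow, 2013] approximate such games within $\epsilon$ in time $k^{O(\epsilon^{-2}\log k)}$. [Golowich, 2026] proves a conditional running-time lower bound with this dependence on $\epsilon$. As a by-product, we obtain an unconditional $k^{\Omega(\epsilon^{-2}\log k)}$ bound for linear programs, for $\epsilon$ in the range just given for $\tau$ (Corollary 2).

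Our proof belongs to the theory of extended formulations [Yannakakis, 1991]. Size lower bounds for constraint satisfaction are proved in [Chan *et al.*, 2013; Kothari *et al.*, 2017], and recent exponential bounds cover semidefinite programs [Kothari and Lin, 2026; arXiv:2612.35578]. The closest work in method is [Brown-Cohen and Raghavendra, 2019], on random Boolean constraints. Like them, we use pseudo-calibration [Barak *et al.*, 2016] and a decomposition into dense pieces [Göös *et al.*, 2016]. To our knowledge, earlier results do not give a tight exponent for random predicates over a large alphabet, which is what we need. We obtain it by decomposing labelings and mechanisms together, paying for each fixed vertex instead of each fixed constraint.

## 2 Preliminaries

### 2.1 Causal Models and Certifiable Fairness

Let $S\in\{s^+,s^-\}$ be the sensitive attribute, $\mathbf X$ the other attributes, and $\mathbf Z\subseteq\mathbf X$ the profile. All domains are finite. We are given a causal graph and a strictly positive distribution $P(S,\mathbf X)$ that factorizes over it. A structural causal model [Pearl, 2009] is *compatible* if it generates $P$ and each variable is a function of its parents and its own independent noise.

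Throughout, $s'$ is the factual value of $S$ and $s$ is the other value. We write $\mathbf X_s$ for the attributes under $do(s)$. A classifier is a table $f$ that gives the probability of a positive decision for each value of $(S,\mathbf X)$. Put $f^s=f(s,\cdot)$, and let $c_f(s',\mathbf z)=\mathbb E[f^{s'}(\mathbf X)\mid s',\mathbf z]$ be the factual decision rate.

**Definition 1 (Certifiable Fairness).** *A classifier $f$ is certifiably $\tau$-fair if*
$$\big|\mathbb E[f^s(\mathbf X_s)\mid s',\mathbf z]-c_f(s',\mathbf z)\big|\le\tau$$
*for all $s'$, all $\mathbf z$ and all compatible models. The set of these classifiers is $\mathcal C_\tau$.*

The label $Y\in\{-1,1\}$ has an arbitrary distribution given $(S,\mathbf X)$. The *gain* of $f$ is its accuracy minus $1/2$, that is,
$$\Gamma(f)=\mathbb E\big[Y\,(f(S,\mathbf X)-\tfrac12)\big].$$
For a set $\mathcal K$ of classifiers, $\Gamma(\mathcal K)$ is the largest gain in $\mathcal K$. *Shrinking* $f$ by $\rho\in[0,1]$ replaces it with $\frac12+\rho(f-\frac12)$. This multiplies the gain, and every difference of decision rates, by $\rho$.

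The graph $\mathcal G_d$ has roots $S,A_1,\dots,A_d$ and edges $A_i\to B_i\leftarrow S$ for $i=1,\dots,d$. We call the $A_i$ background attributes and the $B_i$ mediators. The graph $\mathcal G_2^+$ is $\mathcal G_2$ with the extra edge $A_1\to A_2$.

### 2.2 Sound Linear Programs

**Definition 2 (Sound Program).** *A sound program of size $R$ is a nonempty set $\mathcal K\subseteq\mathcal C_\tau$ that is the projection of a polyhedron defined by at most $R$ inequalities and any number of equations and auxiliary variables. It may depend arbitrarily on the graph, $P(S,\mathbf X)$, $\mathbf Z$ and $\tau$, but not on the label. It has guarantee $\rho$ if $\Gamma(\mathcal K)\ge\rho\,\Gamma(\mathcal C_\tau)$ for every label distribution.*

When $\mathbf Z$ contains all the mediators, Theorem 2 of [Wu *et al.*, 2019a] gives the following constraints on our graphs, for all $s'$ and $\mathbf z$:
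$$
\begin{aligned}
\textstyle\sum_{\mathbf a}P(\mathbf a\mid s',\mathbf z)\max_{\mathbf b}f^s(\mathbf a,\mathbf b)-c_f(s',\mathbf z)&\le\tau,\\
\textstyle\sum_{\mathbf a}P(\mathbf a\mid s',\mathbf z)\min_{\mathbf b}f^s(\mathbf a,\mathbf b)-c_f(s',\mathbf z)&\ge-\tau.
\end{aligned}\tag{1}
$$
They define a sound program $\mathcal K_{\rm mm}$ of polynomial size. In [Wu *et al.*, 2019a], they are imposed while post-processing a trained classifier. The post-processing map may ignore the original prediction, so when it reads all attributes, the final classifiers range over exactly $\mathcal K_{\rm mm}$.

We use the following form of Farkas' lemma [Yannakakis, 1991]. The $\alpha_r$ are the constant $1$ and the slacks of the inequalities at a chosen preimage of $f$.

**Lemma 1.** *If $\mathcal K$ is defined using $R$ inequalities, there are nonnegative functions $\alpha_0,\dots,\alpha_R$ on $\mathcal K$ such that every affine function that is nonnegative on $\mathcal K$ is a nonnegative combination of them.*

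## 3 Quantifying and Bounding the Gain of Linear Programs

In this section we fix
$$\gamma=10^{-3},\qquad n=\lfloor k^\gamma/3\rfloor,\qquad N=2n,\qquad k^{-\gamma/4}\le\tau\le\tfrac12 .$$
We assume that $k$ exceeds an absolute constant. In particular, $N+1\le k^\gamma$ and $\tau^2n\ge k^{\gamma/2}/4$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the other parameters.

### 3.1 An Example with Two Mediators

Let $A_1\in\{1,\dots,n\}$, $A_2\in\{n+1,\dots,N\}$ and $B_1,B_2\in\mathbb Z_k$. The profile is $\mathbf Z=\{B_1,B_2\}$.

A nonempty set $H$ of pairs $(a_1,a_2)$ determines a distribution $P_H$. The variables $S$, $B_1$, $B_2$ and $\mathbf A=(A_1,A_2)$ are independent, and the first three are uniform. The pair $\mathbf A$ is uniform on $H$ with probability $1-1/k$, and uniform on all pairs otherwise. If $H$ contains all pairs, then $P_H$ is uniform and we use the graph $\mathcal G_2$. Otherwise we use $\mathcal G_2^+$.

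The label is $Y=F(\mathbf A,\mathbf B)$, where the table $F$ is drawn once, with independent uniform signs.

A *response map* $x\in\mathbb Z_k^N$ assigns a mediator value to each background value. For a table $g(\mathbf a,\mathbf b)$, define
$$\operatorname{val}(g,x)=\mathbb E\,g\big(\mathbf A,(x_{A_1},x_{A_2})\big).$$
Let $\operatorname{val}_H(g,x)$ be the same average with $\mathbf A$ uniform on $H$. If $g$ takes values in an interval of length $\ell$, the two differ by at most $\ell/k$. Note that $c_f(s',\mathbf z)=\operatorname{val}(f^{s'},x^{\mathbf z})$, where $x^{\mathbf z}$ equals $z_1$ on the first $n$ coordinates and $z_2$ on the rest.

**Proposition 1.** *For $P_H$, we have $f\in\mathcal C_\tau$ if and only if $|\operatorname{val}(f^s,x)-c_f(s',\mathbf z)|\le\tau$ for all $s'$, $\mathbf z$ and $x$.*

*Proof.* Fix $s'$, $\mathbf z$ and $x$, and take independent uniform noises $\nu_1,\nu_2\in\mathbb Z_k$. Set $B_i=\nu_i$ when $S=s'$, and $B_i=\nu_i-z_i+x_{A_i}$ when $S=s$. This model is compatible, and its counterfactual rate given $(s',\mathbf z)$ is $\operatorname{val}(f^s,x)$. So the condition is necessary.

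Now take any compatible model. Let $B_i(s,a)$ be the response of $B_i$ to the parent values $(s,a)$, which depends only on the noise of $B_i$. Conditioning on $(s',\mathbf z)$ leaves the law of $\mathbf A$ unchanged. Given also $\mathbf A=\mathbf a$, the two counterfactual mediators are independent. The $i$-th has the law $q_{a_i}$ of $B_i(s,a_i)$ given $B_i(s',a_i)=z_i$. Hence the counterfactual rate is the mean of $\operatorname{val}(f^s,x)$ when the coordinates $x_a\sim q_a$ are drawn independently. So the condition is sufficient. □

**Proposition 2.** *Suppose $|H|\ge24n\tau^{-2}\ln k$. With probability at least $1-1/k$ over $F$, the perfect classifier $(1+F)/2$ is certifiably $\tau$-fair, and $\Gamma(\mathcal K_{\rm mm})\ge(1-o(1))\tau$.*

*Proof.* For fixed $x$, $\operatorname{val}_H(F,x)$ is an average of $|H|$ independent signs. By Hoeffding's inequality, $|\operatorname{val}_H(F,x)|\le\tau/2$ for all $x$, except with probability $2k^{2n}\exp(-|H|\tau^2/8)\le2k^{-n}$. For $f=(1+F)/2$, both rates in Proposition 1 are then within $\tau/4+1/k\le\tau/2$ of $1/2$. This proves the first claim.

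Similarly, $|\operatorname{val}_H(F,x^{\mathbf z})|\le n^{-1/2}$ for all $\mathbf z$, except with probability $2k^2\exp(-|H|/(2n))\le2k^{-46}$. Put $\tau'=\tau/(1+n^{-1/2}+2/k)$. Then $\frac12+\tau'F$ satisfies (1) and has gain $\tau'$. □

Both $\mathcal C_\tau$ and $\mathcal K_{\rm mm}$ contain the constant $1/2$, so their gains are never negative. Therefore, under the same hypothesis,
$$\mathbb E_F\Gamma(\mathcal C_\tau)\ge\tfrac12-o(1),\qquad \mathbb E_F\Gamma(\mathcal K_{\rm mm})\ge(1-o(1))\tau.\tag{2}$$

### 3.2 Bounding a Signed Weight on Rectangles

For a typical labeling, no response map is strongly correlated with $F$. We show that small programs cannot exploit this. To do so, we build a signed weight on pairs $(F,x)$ under which $x$ appears to have correlation $\pm\epsilon$ with $F$, and prove that the weight is almost nonnegative on every product set.

Call the elements of $[N]$ *indices*. For $K\subseteq[N]$, let $e(K)$ be the number of pairs of $H$ inside $K$. We assume that $\epsilon\in(0,1]$ and an integer $L$ satisfy
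$$1/\gamma\le L\le k^\gamma,\qquad \epsilon^2e(K)\le\gamma|K|\ln k\quad\text{whenever }|K|\le2L.\tag{3}$$

Call the elements of $V=[N]\times\mathbb Z_k$ *vertices*, and join $(i,b)$ to $(j,b')$ by an *edge* whenever $i\le n<j$. Then $F$ puts a sign on each edge. For an edge set $E$, let $\chi_E(F)$ be the product of its signs. These functions are orthonormal.

We identify $x$ with the vertex set $\{(i,x_i):i\in[N]\}$. For $T\subseteq H$, let $\operatorname{ind}(T)$ be the set of indices occurring in $T$. Let $T[x]$ consist of the edges joining $(i,x_i)$ to $(j,x_j)$ for $(i,j)\in T$. For $\sigma=\pm1$, define
$$\phi_K(F,x)=\sum_{T:\ \operatorname{ind}(T)=K}(\sigma\epsilon)^{|T|}\chi_{T[x]}(F),\qquad D_\sigma=\sum_{|K|\le L}\phi_K,\qquad \Lambda=\sum_{|K|\le L}|\phi_K|.$$
Without the restriction $|K|\le L$, $D_\sigma$ would be the likelihood ratio for planting a bias $\sigma\epsilon$ on $H[x]$. Truncating it is the pseudo-calibration recipe.

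Unless stated otherwise, $F$ and $x$ are independent and uniform. By (3), for $|K|\le2L$,
$$\sum_{T:\ \operatorname{ind}(T)\subseteq K}\epsilon^{2|T|}=(1+\epsilon^2)^{e(K)}\le k^{\gamma|K|}.\tag{4}$$
There are at most $(N+1)^L\le k^{\gamma L}$ index sets of size at most $L$, so
$$\|D_\sigma\|_2\le\|\Lambda\|_2\le k^{2\gamma L}.\tag{5}$$

**Lemma 2.** *Assume (3). Let $(i,j)\in H$, and let $F_{ij}$ be the sign of the edge joining $(i,x_i)$ to $(j,x_j)$. Then*
$$\big\|\mathbb E[D_\sigma\mid F,x_i,x_j]-(1+\sigma\epsilon F_{ij})\big\|_2\le k^{-1/4}.$$

*Proof.* Fix $x_i$ and $x_j$. If $T$ uses $w$ indices other than $i$ and $j$, then averaging $\chi_{T[x]}$ over the remaining coordinates gives a mean of $k^w$ distinct characters. Its squared norm is $k^{-w}$. Different sets $T$ use different characters. The terms with $w=0$ sum to $1+\sigma\epsilon F_{ij}$. By (4), the rest have total squared norm at most
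$$\sum_{w=1}^LN^wk^{\gamma(w+2)}k^{-w}\le\sum_{w\ge1}k^{(4\gamma-1)w}\le k^{-1/2}.\qquad\square$$

**Lemma 3 (Rectangle Bound).** *Assume (3). For every set $\mathcal F_0$ of labelings and every set $\mathcal X_0$ of response maps,*
$$\mathbb E\big[D_\sigma\mathbf 1_{\mathcal F_0\times\mathcal X_0}\big]\ge-k^{-3\gamma L}.$$

*Proof.* We may assume that both sets are nonempty. Put
$$\kappa=k^{25\gamma},\qquad\lambda=8\kappa^2,\qquad h(I)=\min\{\epsilon^2e(I),\ \gamma|I|\ln k\}.$$
The function $h$ is monotone under inclusion. For $U\subseteq V$, let $E(U)$ be the set of edges inside $U$.

**Step 1: An extremal partition.** A *piece* is a triple $(\mathcal F,\mathcal X,U)$, with $\mathcal F$ and $\mathcal X$ nonempty, such that all $F\in\mathcal F$ agree on $E(U)$ and all $x\in\mathcal X$ have the same intersection with $U$. Let $I$ be the set of indices of that intersection. The *cost* of the piece is
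$$\omega=\sqrt{\Pr(\mathcal F)\,2^{-|E(U)|}}\ \sqrt{\Pr(\mathcal X)\,k^{-|I|}}\ \kappa^{|U|}\exp(-h(I)).$$
Among the finitely many families of pieces whose rectangles $\mathcal F\times\mathcal X$ partition $\mathcal F_0\times\mathcal X_0$, choose one of least total cost. The total is at most $1$, because $(\mathcal F_0,\mathcal X_0,\emptyset)$ is a piece.

We claim that each chosen piece has three properties. Here $W\subseteq V\setminus U$ is nonempty, $w=|W|$, and $m$ is the number of *new edges*, meaning those of $E(U\cup W)\setminus E(U)$.

- **(a)** Given $F\in\mathcal F$, each sign pattern on the new edges has probability at most $\lambda^w2^{-m}$.
- **(b)** Given $x\in\mathcal X$, the event $W\subseteq x$ has probability at most $\lambda^wk^{-w}$.
- **(c)** For each index set $J$ disjoint from $I$, we have $h(I\cup J)-h(I)\le|J|\ln\kappa$.

Suppose that an event in (a) or (b) has conditional probability $p>\lambda^wu$, where $u=2^{-m}$ in (a) and $u=k^{-w}$ in (b). Split the piece according to this event. The part outside the event keeps $U$, and has cost $\omega\sqrt{1-p}\le\omega(1-p/2)$. On the part inside the event, replace $U$ by $U\cup W$ and split further.

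In case (a), split $\mathcal X$ by $x\cap W$ into at most $2^w$ sets. Enlarging $I$ only lowers a cost, so by Cauchy–Schwarz these pieces cost at most $\omega\sqrt{pu}\,(\sqrt2\kappa)^w$ in total.

In case (b), split $\mathcal F$ by the pattern $\eta$ on the new edges. Cauchy–Schwarz gives
$$\sum_\eta\sqrt{\Pr(\eta\mid\mathcal F)\,2^{-m}}\le1,\tag{6}$$
so these pieces cost at most $\omega\sqrt{pu}\,\kappa^w$ in total.

In both cases, the inside part costs less than $\omega p(2\kappa^2/\lambda)^{w/2}\le\omega p/2$. This contradicts minimality, and proves (a) and (b).

For (c), split $\mathcal X$ by the set $W=\{(i,x_i):i\in J\}$, which avoids $U$. For each $W$, replace $U$ by $U\cup W$ and split $\mathcal F$ by the pattern on the new edges. We have (6) and also $\sum_W\sqrt{\Pr(W\subseteq x\mid\mathcal X)\,k^{-|J|}}\le1$. So the new pieces cost at most $\omega\kappa^{|J|}\exp(h(I)-h(I\cup J))$. Minimality gives (c).

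**Step 2: Discarding bad pieces.** Let $\delta=\Pr(\mathcal F)2^{|E(U)|}\le1$. Since $\Pr(\mathcal X)\le k^{-|I|}$ and $|I|\le|U|$,
$$\omega\ge\Pr(\mathcal F\times\mathcal X)\,\delta^{-1/2}k^{24\gamma|U|}.$$
Call a piece *bad* if $|U|>L/2$ or $\delta<k^{-24\gamma L}$, and *good* otherwise. The bad pieces have total probability at most $k^{-12\gamma L}$. By (5) and Cauchy–Schwarz, they contribute at least $-k^{-4\gamma L}$.

**Step 3: Fourier weight on a good piece.** Fix a good piece. Let $\mu$ be the density of the signs outside $E(U)$ given $F\in\mathcal F$, relative to uniform signs. Then $0\le\mu\le1/\delta\le\kappa^L$. Expand $\mu=\sum_E\hat\mu(E)\chi_E$. For $W\subseteq V\setminus U$, let $\mu_W$ collect the terms in which the endpoints of $E$ outside $U$ are exactly $W$.

The conditional expectation of $\mu$ given the signs in $E(U\cup W)\setminus E(U)$ is $\sum_{W'\subseteq W}\mu_{W'}$. By (a), it lies in $[0,\lambda^{|W|}]$. Inclusion–exclusion therefore gives $|\mu_W|\le(2\lambda)^{|W|}$ pointwise.

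Fix $1\le j\le L$, let $G=\sum_{|W|=j}\mu_W$, and expand $\mathbb E\,G^{2L}$. A product $\mu_{W_1}\cdots\mu_{W_{2L}}$ has mean zero if some vertex lies in exactly one of the sets. Indeed, every character in that factor uses an edge at the vertex, and no other factor depends on such an edge.

Each remaining tuple has a union of size at most $jL$. It can be specified by a list of $jL$ vertices and, for each set, $j$ positions in the list. So there are at most $(Nk)^{jL}(jL)^{2jL}$ such tuples, and
$$\|G\|_{2L}\le\big(2\lambda L^2\sqrt{Nk}\big)^j.$$
Orthogonality and Jensen's inequality for the density $\mu$ now give
$$\sum_{|W|=j}\|\mu_W\|_2^2=\mathbb E[\mu G]\le\big(\mathbb E[\mu G^{2L}]\big)^{1/(2L)}\le\big(2\kappa\lambda L^2\sqrt{Nk}\big)^j.$$
There are at most $(Nk)^j$ sets $W$ of size $j$. By Cauchy–Schwarz,
$$\sum_{|W|=j}\|\mu_W\|_2\le\big(\sqrt{2\kappa\lambda}\,L\,(Nk)^{3/4}\big)^j.\tag{7}$$

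**Step 4: The mean of $D_\sigma$ on a good piece.** Write each $T$ as $T_0\cup T_1$, where $T_0$ consists of its pairs inside $I$. Let $J=\operatorname{ind}(T_1)\setminus I$, which is empty only if $T_1$ is. Summing first over $T_0$ gives
$$D_\sigma=\sum_{T_1}C(T_1)(\sigma\epsilon)^{|T_1|}\chi_{T_1[x]},\qquad C(T_1)=\sum_{K\subseteq I:\ |K\cup\operatorname{ind}(T_1)|\le L}\phi_K.$$
Each $\phi_K$ with $K\subseteq I$ is constant on the piece. If $|J|\le L/2$, the size restriction is vacuous, and $C(T_1)$ equals
$$C_0=\prod_{(i,i')\in H,\ i,i'\in I}(1+\sigma\epsilon F_{ii'})\ge0.$$
In general, $|C(T_1)|\le C_1:=\sum_{K\subseteq I}|\phi_K|\le\Lambda$, and $C(T_1)=0$ when $|J|>L$.

Fix $J$ of size $j\in[1,L]$, fix $x\in\mathcal X$, and let $W=\{(i,x_i):i\in J\}$. Put $C_*=C_0$ if $j\le L/2$ and $C_*=C_1$ otherwise. The mean of $\chi_{T_1[x]}$ over $\mathcal F$ is $\hat\mu(T_1[x])$. As $T_1$ ranges over the sets with this $J$, these are distinct coefficients of $\mu_W$. Since $|I\cup J|\le2L$, condition (3) and property (c) give
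$$\sum_{T_1}\epsilon^{2|T_1|}\le\exp\big(\epsilon^2e(I\cup J)-\epsilon^2e(I)\big)\le\kappa^j.$$
By Cauchy–Schwarz, the sum of the terms with this $J$ has mean over $\mathcal F$ at most $C_*\kappa^{j/2}\|\mu_W\|_2$ in absolute value.

Now average over $x\in\mathcal X$ using (b), and sum over $J$ using (7). The terms with $|J|=j$ contribute at most $C_*\theta^j$ in absolute value, where
$$\theta=\frac\lambda k\sqrt\kappa\,\sqrt{2\kappa\lambda}\,L(Nk)^{3/4}=32\kappa^4N^{3/4}Lk^{-1/4}\le32k^{102\gamma-1/4}\le k^{-1/10}.$$
Consequently,
$$\mathbb E[D_\sigma\mid\mathcal F\times\mathcal X]\ge C_0\Big(1-\sum_{j\ge1}\theta^j\Big)-C_1\sum_{j>L/2}\theta^j\ge-2C_1k^{-50\gamma L}.$$
Since $C_1\le\Lambda$ on the piece, (5) shows that the good pieces together contribute at least $-2k^{-48\gamma L}$. Adding the bad pieces and using $\gamma L\ge1$ proves the lemma. □

### 3.3 Bounding the Gain

We now test the fairness inequalities against $D_\sigma$, following the hyperplane separation method (see [Rothvoss, 2014]).

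**Proposition 3.** *Assume (3). Every sound program $\mathcal K$ for $P_H$ of size $k^{\gamma L}$ satisfies*
$$\mathbb E_F\Gamma(\mathcal K)\le(\tau+k^{-1/5})/\epsilon.$$

*Proof.* Let $R\le k^{\gamma L}$ be the number of inequalities. For each $F$, choose an optimal $f_F\in\mathcal K$. Fix a group $s$, and write $g_F=f_F^s$, $c_F=c_{f_F}(s',(0,0))$ and $\tau_1=\tau+1/k$. By Proposition 1,
$$M_\sigma(F,x)=\tau_1-\sigma\big(\operatorname{val}_H(g_F,x)-c_F\big)$$
lies in $[0,2]$. For each $x$, it is the value at $f_F$ of an affine function that is nonnegative on $\mathcal K$. Lemma 1 gives
$$M_\sigma(F,x)=\sum_{r=0}^R\alpha_r(f_F)\beta_r(x),\qquad\alpha_r,\beta_r\ge0.$$
Each summand is at most $2$ everywhere, so $\max_F\alpha_r(f_F)\cdot\max_x\beta_r(x)\le2$. The summand is therefore an integral of rectangle indicators $\mathbf 1[\alpha_r(f_F)>u]\,\mathbf 1[\beta_r(x)>v]$ over a region of area at most $2$. Lemma 3 yields
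$$\mathbb E[D_\sigma M_\sigma]\ge-2(R+1)k^{-3\gamma L}\ge-4k^{-2}.\tag{8}$$

Let $(i,j)$ be uniform in $H$, and put $g_{ij}=g_F((i,j),(x_i,x_j))$. Then $M_\sigma$ is the average over $(i,j)$ of $\tau_1-\sigma(g_{ij}-c_F)$. This quantity depends only on $(F,x_i,x_j)$ and has absolute value at most $2$. By Lemma 2,
$$\mathbb E[D_\sigma M_\sigma]\le\mathbb E\big[(1+\sigma\epsilon F_{ij})\big(\tau_1-\sigma(g_{ij}-c_F)\big)\big]+2k^{-1/4}.$$
Summing over $\sigma=\pm1$ and applying (8), we obtain
$$\epsilon\,\mathbb E[F_{ij}(g_{ij}-c_F)]\le\tau_1+2k^{-1/4}+4k^{-2}.$$

The conditional mean $\mathbb E[F_{ij}\mid F]$ is an average of $|H|k^2$ independent signs, so its expected absolute value is at most $1/k$. Replacing $c_F$ by $1/2$ thus changes $\mathbb E[F_{ij}(g_{ij}-c_F)]$ by at most $1/k$. Drawing $(i,j)$ from $P_H$ changes it by at most another $1/k$, and the result is the expected gain within group $s$. That gain is therefore at most $(\tau+k^{-1/5})/\epsilon$. Averaging over the two groups completes the proof. □

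The proof treats each group separately. If fairness is required only for the change from $s^-$ to $s^+$, as in Definition 3 of [Wu *et al.*, 2019a], the same bound holds for the gain within group $s^+$.

**Theorem 1 (Lower Bound on Program Size).** *Consider the uniform example on $\mathcal G_2$, with $\mathbf Z=\{B_1,B_2\}$ and $k^{-\gamma/4}\le\tau\le1/2$. Then $\mathbb E_F\Gamma(\mathcal C_\tau)=1/2-o(1)$, while every sound program $\mathcal K$ of size $R$ satisfies*
$$\mathbb E_F\Gamma(\mathcal K)\le(1+o(1))\,\tau\max\Big\{1,\ \frac{\sqrt{\ln R}}{\gamma\ln k}\Big\}.$$
*The max/min program has expected gain $(1+o(1))\tau$. It is therefore optimal, up to a factor $1+o(1)$, among sound programs of size $k^{\gamma^2\ln k}$.*

*Proof.* Here $|H|=n^2\ge24n\tau^{-2}\ln k$, so (2) applies. Only the displayed bound remains to be proved. Increasing $R$ if necessary, assume $R\ge k^{\gamma^2\ln k}$. Set
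$$\epsilon=\gamma\ln k/\sqrt{\ln R}\le1,\qquad L=\lceil\gamma\epsilon^{-2}\ln k\rceil.$$
If $\epsilon<\tau$, the claimed bound exceeds $1/2$ and is trivial. Otherwise,
$$1/\gamma\le L\le2\gamma\epsilon^{-2}\ln k\le k^\gamma.$$
For $|K|\le2L$, we have $e(K)\le|K|^2/4\le|K|L/2$, so (3) holds. Also $R\le k^{\gamma L}$. The bound follows from Proposition 3, since $k^{-1/5}=o(\tau)$. □

### 3.4 Extending to Dependent Background Attributes

With the edge $A_1\to A_2$, we may choose a sparse $H$. Condition (3) then holds with $\epsilon=1$ for a much larger $L$.

**Theorem 2 (Dependent Backgrounds).** *Let $\mathbf Z=\{B_1,B_2\}$ and $k^{-\gamma/4}\le\tau\le1/2$. There is a distribution $P_H$ on $\mathcal G_2^+$ with the following properties.*

1. *The set $\mathcal C_\tau$ is a sound program of size $k^{3n}$, with expected gain $1/2-o(1)$.*
2. *Every sound program of size $k^{\gamma^3\tau^2n}$ has expected gain at most $(1+o(1))\tau$.*
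3. *The max/min program has expected gain $(1+o(1))\tau$.*

*Proof.* Include each pair in $H$ independently with probability $p=48\ln k/(\tau^2n)$. By Chebyshev's inequality, $|H|\ge24n\tau^{-2}\ln k$ with probability $1-o(1)$.

Put $L=\lfloor\gamma\tau^2n/500\rfloor$ and $\beta=\gamma\ln k$. A set $K$ of size $j\le2L$ has $\mathbb E\,e(K)\le pjL/2\le0.048\beta j$. Since $0.048<\exp(-3)$, the Chernoff bound gives
$$\Pr[e(K)\ge\beta j]\le\exp(-2\beta j)=k^{-2\gamma j}.$$
The sum of these probabilities over nonempty $K$ is at most $\sum_{j\ge1}N^jk^{-2\gamma j}=o(1)$. Hence some $H$ satisfies both the hypothesis of Proposition 2 and condition (3) with $\epsilon=1$.

Proposition 1 describes $\mathcal C_\tau$ by $4k^{2n+2}+4n^2k^2\le k^{3n}$ inequalities, including $0\le f\le1$. Since $\gamma L\ge\gamma^3\tau^2n$, the remaining claims follow from (2) and Proposition 3. □

## 4 Achieving the Optimal Trade-off in Classification

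We now construct programs that match Theorem 1. The construction applies to $\mathcal G_d$ with any strictly positive distribution, any profile, any $\tau\in(0,1]$, and domains of size at most $k$, where $k\ge2$.

Fix $(s',\mathbf z)$, and let $w_i(a)=P(A_i=a\mid s',\mathbf z)$. If $B_i\in\mathbf Z$ has observed value $z_i$, let $p_i(a)=P(B_i=z_i\mid s',A_i=a)$. Otherwise let $p_i(a)=1$. Define $\mathcal P_i$ as the polytope of distributions $Q(a,b)$ satisfying
$$\sum_bQ(a,b)=w_i(a),\qquad p_i(a)\,Q(a,b)\le w_i(a)\,P(B_i=b\mid s,A_i=a).\tag{9}$$
The next lemma is a standard coupling argument. [Zhou and Sun, 2026] prove its analogue for complete records on general graphs.

**Lemma 4.** *As the compatible model varies, the laws of $\mathbf X_s$ given $(s',\mathbf z)$ are exactly the products $Q_1\otimes\dots\otimes Q_d$ with $Q_i\in\mathcal P_i$.*

*Proof.* The pairs formed by $A_i$ and the noise of $B_i$ are independent of each other and of $S$. Given $S=s'$, the profile imposes a separate condition on each pair. So the counterfactual law is a product.

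If $B_i\notin\mathbf Z$, its $i$-th factor is the unique point of $\mathcal P_i$. Otherwise the factor is $w_i(a)\Pr[B_i(s,a)=b\mid B_i(s',a)=z_i]$, which satisfies (9).

Conversely, let $B_i\in\mathbf Z$ and $Q_i\in\mathcal P_i$. For each $a$ with $w_i(a)>0$, give the event $\{B_i(s',a)=z_i,\ B_i(s,a)=b\}$ probability $p_i(a)Q_i(a,b)/w_i(a)$. By (9), the remaining masses of both marginals are nonnegative, so this extends to a coupling. Use any coupling for the other values of $a$. Let the noise of $B_i$ list one independent draw from each coupling. This gives a compatible model with the required factors. □

We relax these products using the information-theoretic method of [Brandão and Harrow, 2013]. For an integer $t\ge1$, consider an array $(X_{i,j})_{i\le d,\,j\le t}$, where $X_{i,j}$ takes values in the domain of $(A_i,B_i)$. Let $\Pi_t(s',\mathbf z)$ be the set of distributions $\pi$ of the array under which the conditional law of each $X_{i,j}$, given all other entries, belongs to $\mathcal P_i$.

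Multiplying (9) by the probability of the conditioning event makes these conditions linear in $\pi$. Thus $\Pi_t(s',\mathbf z)$ is a polytope with at most $(dt+1)k^{2dt}$ inequalities. Let $Q_\pi$ be the law of $(X_{1,j_1},\dots,X_{d,j_d})$ for independent uniform $j_1,\dots,j_d\in[t]$.

**Problem Formulation 1.** *Maximize $\Gamma(f)$ subject to $0\le f\le1$ and*
$$\big|\mathbb E_{Q_\pi}f^s-c_f(s',\mathbf z)\big|\le\tau\qquad\text{for all }s',\ \mathbf z\text{ and }\pi\in\Pi_t(s',\mathbf z).\tag{10}$$

**Theorem 3 (Upper Bound on Program Size).** *On $\mathcal G_d$, Problem Formulation 1 is a sound program of size $k^{8dt}$ with guarantee*
$$\max\Big\{\tau,\ \frac{\tau}{\tau+\epsilon_t}\Big\},\qquad\text{where }\epsilon_t=\sqrt{\frac{d(d-1)\ln k}{2t}}.$$

*Proof.* Arrays with independent entries realize every product in Lemma 4. So (10) implies certifiable fairness, and the constant classifier $1/2$ is feasible.

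For each $s'$, $\mathbf z$ and sign, (10) bounds the optimum of a linear program over $\Pi_t(s',\mathbf z)$. By duality, this is equivalent to the existence of a dual solution with a bounded objective value. That condition is linear in $f$ and the dual variables, and uses at most $(dt+1)k^{2dt}+1$ inequalities. Including $0\le f\le1$, the size is at most
$$4k^{2d}\big((dt+1)k^{2dt}+2\big)\le k^{8dt}.$$

For the guarantee, fix $\pi$. Given $j_1,\dots,j_d$, condition on the collection $\mathbf C$ of entries $X_{i,j}$ with $j<j_i$. By convexity, the conditional law of each $X_{i,j_i}$ belongs to $\mathcal P_i$. The expected relative entropy of their conditional joint law from the product of its marginals is the sum of mutual informations
$$\sum_{i=2}^d\mathrm I\big(X_{i,j_i};\,X_{1,j_1},\dots,X_{i-1,j_{i-1}}\mid\mathbf C\big).$$
Sum the $i$-th term over $j_i\in[t]$, with the other indices fixed. By the chain rule, the result is at most the entropy of $i-1$ entries, which is at most $2(i-1)\ln k$. So the display has average at most $d(d-1)\ln k/t$.

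By Pinsker's and Jensen's inequalities, $Q_\pi$ is within total variation distance $\epsilon_t$ of a mixture of products from Lemma 4. Every $f\in\mathcal C_\tau$ therefore satisfies (10) with $\min\{1,\tau+\epsilon_t\}$ in place of $\tau$. Shrinking an optimal $f$ by $\tau/\min\{1,\tau+\epsilon_t\}$ gives the guarantee. □

For $d=1$, taking $t=1$ gives an exact program of polynomial size. So within this family, two mediators are needed for the lower bound. For $d=2$, the upper and lower bounds meet.

**Corollary 1 (Size–Accuracy Trade-off).** *Let $\rho(k,\tau,R)$ be the best guarantee of a sound program of size $R$, in the worst case over profiles and strictly positive distributions on $\mathcal G_2$ with domains of size at most $k$. For large $k$, $k^{-\gamma/4}\le\tau\le1/2$ and $R\ge k^{16}$,*
$$\rho(k,\tau,R)=\Theta\Big(\min\Big\{1,\ \tau\Big(1+\frac{\sqrt{\ln R}}{\ln k}\Big)\Big\}\Big).$$
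*If also $\tau\le1/5$, the size needed for guarantee $1/2$ is $k^{\Theta(\tau^{-2}\ln k)}$. All implied constants are absolute.*

*Proof.* Average the definition of the guarantee over $F$ in the uniform example. Theorem 1 gives
$$\rho\le(2+o(1))\,\tau\max\{1,\ \sqrt{\ln R}/(\gamma\ln k)\},\tag{11}$$
and also $\rho\le1$. In the other direction, apply Theorem 3 with $t=\lfloor\ln R/(16\ln k)\rfloor$, for which $\epsilon_t\le6\ln k/\sqrt{\ln R}$.

For $\tau\le1/5$, guarantee $1/2$ and (11) force $\ln R\ge(1-o(1))\gamma^2\ln^2k/(16\tau^2)$. Theorem 3 achieves this guarantee with $t=\lceil\tau^{-2}\ln k\rceil$. □

The same argument limits linear relaxations of the counterfactual bound itself. In the uniform example, the sharp upper bound for a table $g$ is $\max_x\operatorname{val}(g,x)$, which is the value of the free game with payoff $g$.

**Corollary 2 (Approximating the Sharp Bound).** *Let $k$ be large and $k^{-\gamma/4}\le\epsilon\le1/5$. In the uniform example, let $\mathcal Q$ be a set of distributions of $(\mathbf A,\mathbf B)$ that is the projection of a polyhedron with $R$ inequalities. Suppose that every $[0,1]$-valued $g$ satisfies*
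$$0\le\max_{Q\in\mathcal Q}\mathbb E_Q\,g-\max_x\operatorname{val}(g,x)\le\epsilon.$$
*Then $R\ge k^{\Omega(\epsilon^{-2}\ln k)}$.*

*Proof.* Set $\tau=\epsilon$, and impose (10) with $\mathcal Q$ in place of the laws $Q_\pi$. Apply the hypothesis to $f^s$ and $1-f^s$. By Proposition 1, the resulting program is sound, and it contains every member of $\mathcal C_\tau$ after shrinking by $1/2$. By duality, it has size $4k^2(R+1+n^2)$. The claim follows from (11). □

## 5 Conclusion

We have shown that the max/min program of [Wu *et al.*, 2019a] can lose all but a fraction of about $2\tau$ of the gain available to certifiably fair classifiers. On the same example, every sound program of polynomial size loses as much, to first order. For two mediators with independent backgrounds, we determined the trade-off between size and guarantee up to constant factors. With dependent backgrounds, the loss can persist up to size $\exp(k^{\Omega(1)})$.

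The lower bounds are asymptotic, and their constants are too small to say anything about the domain sizes of typical tabular data. They use a profile that omits the background attributes. They do not cover semidefinite programs, or methods that generate fairness constraints after seeing the labels.

## References

[Aaronson *et al.*, 2014] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with Multiple Merlins. *CCC*, 2014.

[arXiv:2612.35578] Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578, 2026.

[Barak *et al.*, 2016] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A Nearly Tight Sum-of-Squares Lower Bound for the Planted Clique Problem. *FOCS*, 2016.

[Brandão and Harrow, 2013] F. Brandão and A. Harrow. Quantum de Finetti Theorems under Local Measurements with Applications. *STOC*, 2013.

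[Brown-Cohen and Raghavendra, 2019] J. Brown-Cohen and P. Raghavendra. Extended Formulation Lower Bounds for Refuting Random CSPs. arXiv:1911.02911, 2019.

[Chan *et al.*, 2013] S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate Constraint Satisfaction Requires Large LP Relaxations. *FOCS*, 2013.

[Fawkes and Evans, 2023] J. Fawkes and R. Evans. Results on Counterfactual Invariance. arXiv:2307.08519, 2023.

[Golowich, 2026] N. Golowich. The Fine-Grained Complexity of Approximate Nash Equilibrium and Free Games. arXiv:2609.07136, 2026.

[Göös *et al.*, 2016] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles Are Nonnegative Juntas. *SIAM Journal on Computing*, 45(5), 2016.

[Kothari and Lin, 2026] P. Kothari and A. Lin. Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs. arXiv:2612.02300, 2026.

[Kothari *et al.*, 2017] P. Kothari, R. Meka, and P. Raghavendra. Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs. *STOC*, 2017.

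[Kusner *et al.*, 2017] M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual Fairness. *NeurIPS*, 2017.

[Pearl, 2009] J. Pearl. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition, 2009.

[Rothvoss, 2014] T. Rothvoss. The Matching Polytope Has Exponential Extension Complexity. *STOC*, 2014.

[Wu *et al.*, 2019a] Y. Wu, L. Zhang, and X. Wu. Counterfactual Fairness: Unidentification, Bound and Algorithm. *IJCAI*, 2019.

[Wu *et al.*, 2019b] Y. Wu, L. Zhang, X. Wu, and H. Tong. PC-Fairness: A Unified Framework for Measuring Causality-based Fairness. *NeurIPS*, 2019.

[Yannakakis, 1991] M. Yannakakis. Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences*, 43(3), 1991.

[Zaffalon *et al.*, 2023] M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Efficient Computation of Counterfactual Bounds. arXiv:2307.08304, 2023.

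[Zhou and Sun, 2026] L. Zhou and X. Sun. Sharp Bounds for Posterior Causal Attribution Given Complete Factual Records. arXiv:2611.11307, 2026.
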